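# Peeking at shuffled data and the limits of extremal corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hardy–Littlewood transform corrects a $p$-value for peeking at the running conditional mean of a test statistic. We determine the cost of this correction when $n$ independent samples are read in random order. For every atomless null law with finite mean, the least possible mean distance between the corrected and fixed-sample $p$-values has exact order $1/(\log n\log\log n)$. In a fixed order it is at most $1/n$. We also show that the best constant in the Dubins–Schwarz inequality under random order is $1-(\log n)^{-2+o(1)}$.

## 1 The problem of peeking at shuffled data

An analyst plans to compute a statistic $f(X_1,\dots,X_n)$ with null law $\mu$. She draws the samples one at a time in random order, follows the conditional mean of $f$, and reports the largest value she sees. Her report must be compared with a heavier law than $\mu$.

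Balsubramani (2020, Theorems 9 and 10) starts from this situation and bounds the reported maximum by the Hardy–Littlewood transform $\mu^{\mathrm{HL}}$. The bound goes back to Blackwell and Dubins (1963). In continuous time it is attained by the Azéma–Yor (AY) martingale, whose maximum is a function of its final value. For that martingale the correction costs nothing, because the corrected $p$-value equals the fixed-sample one.

The AY martingale achieves this by learning about $f$ in a strict sequence. It rules out the lowest values of $f$, then the next lowest, and so on. This is easy to imitate if the statistic knows which sample will be read first. The analyst's statistic does not. We ask whether the bound remains sharp for her, and by how much it can be improved.

The bound is still asymptotically sharp, but the approach to it is logarithmically slow. For independent samples we prove three results.

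- For every atomless $\mu$ with finite mean, the least mean distance between the two $p$-values has order exactly $1/(\log n\log\log n)$ (Theorem 5).
- For $\mu$ with finite variance and a regular density, the bound $\mu^{\mathrm{HL}}$ can be lowered by $(\log n)^{-2+o(1)}$, on average over a fixed interval of significance levels, and by no more (Theorem 6).
- Among statistics of finite variance, the largest bias caused by peeking is $1-(\log n)^{-2+o(1)}$ standard deviations (Theorem 7).

The lower bounds on the loss hold for every statistic. The matching examples are symmetric functions of i.i.d. data. Section 3 isolates the obstruction, Section 4 states the results, and Section 5 compares them with earlier work. The longer proofs are in the appendices.

## 2 Setup: corrected $p$-values

Throughout, $n\ge16$, logarithms are natural, and $\ell(x):=\log x\,\log\log x$.

**Definition 1.** Let $X_1,\dots,X_n$ be independent, let $f=f(X_1,\dots,X_n)$ be integrable, and let $\pi$ be an independent uniform permutation. Put $\mathcal F_t:=\sigma((\pi_s,X_{\pi_s}):s\le t)$. The **shuffled martingale** of $f$ is $N_t:=\mathbb E[f\mid\mathcal F_t]$. We write
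$$S_t:=\max_{0\le s\le t}N_s,\qquad S:=S_n,\qquad \tau_y:=\min\{t:N_t\ge y\}.$$

If the samples are i.i.d. and $f$ is symmetric, $N$ has the same law as the process $\mathbb E[f\mid X_{1:t}]$. We then omit $\pi$.

Suppose the law $\mu$ of $f$ is atomless, with tail quantile function $q$. The **fixed-sample $p$-value** $P:=\mu([f,\infty))$ is uniform, and $f=q(P)$ a.s. The superquantile
$$\mathrm{SQ}(\alpha):=\frac1\alpha\int_0^\alpha q(u)\,du$$
is continuous and strictly decreasing. The law of $\mathrm{SQ}(P)$ is $\mu^{\mathrm{HL}}$.

The **corrected $p$-value** $H$ and its **unused level** $\Delta$ are defined by
$$\{H\le\alpha\}=\{S\ge \mathrm{SQ}(\alpha)\},\qquad \Delta(\alpha):=\alpha-\Pr(H\le\alpha),\qquad 0<\alpha\le1 .$$
The Blackwell–Dubins bound says that $\Delta\ge0$. For example, if $f=-P$ then $H=2\min_t\mathbb E[P\mid\mathcal F_t]$.

All our examples have the following form, which discretizes the extremal martingale of Dubins and Gilat (1978).

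**Definition 2.** Take a grid $1=\xi_0>\dots>\xi_L>0$. Bin $k$ is $[\xi_k,\xi_{k-1}]$ for $k\le L$, and bin $L+1$ is $[0,\xi_L]$. Let $b_1,\dots,b_L,V$ be independent, where $V$ is uniform on $[0,1]$ and $b_k$ is a bit with mean $h_k:=1-\xi_k/\xi_{k-1}$. Let $J$ be the first $k$ with $b_k=1$, or $L+1$ if there is none. The point $P$ at relative position $V$ in bin $J$ is uniform. We call $f=q(P)$ a **staged statistic**.

Suppose for a moment that the order of reading is fixed. Take $\xi_k=1-k/n$ and $L=n-1$. Let sample $k<n$ be $b_k$, and let sample $n$ be $V$. The conditional mean at time $J-1$ is $\mathrm{SQ}(\xi_{J-1})$, so $H\le\xi_{J-1}$. Since $\mathbb EH\ge\mathbb EP$, this gives
$$\mathbb E|H-P|\le 2\,\mathbb E(H-P)^+\le \frac1n,\qquad \sup_\alpha\Delta(\alpha)\le\frac1n. \tag{1}$$

## 3 Warm-up: how quickly can an event be ruled out?

Under random order, the next few samples carry at most their share of the information about any event. This limits how fast its conditional probability can fall.

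**Lemma 3 (A speed limit).** Let $B$ be an event determined by $X_1,\dots,X_n$, and put $p_t:=\Pr(B\mid\mathcal F_t)$. For a stopping time $\sigma\le n$ and $\theta\in(0,1)$, on $\{p_\sigma>0\}$,
$$\Pr\big(p_t\le p_\sigma/2\text{ for some }t\in[\sigma,\sigma+\theta(n-\sigma)]\ \big|\ \mathcal F_\sigma\big)\le 7\theta\log(1/p_\sigma).$$

*Proof.* Condition on $\mathcal F_\sigma$. The unread samples have a product law $\Lambda$ and arrive in an independent uniform order. Let $Q$ be $\Lambda$ conditioned on $B$, so that $\mathrm{KL}(Q\|\Lambda)=\log(1/p_\sigma)$.

Let $I$ be the set of the next $k=\lfloor\theta(n-\sigma)\rfloor$ indices. Then $p_{\sigma+k}/p_\sigma$ is the density of the marginal $Q_I$ with respect to $\Lambda_I$. With $\phi(x):=x\log x-x+1$, Han's inequality (Appendix A.1) gives
$$\mathbb E\,\phi(p_{\sigma+k}/p_\sigma)=\mathbb E_I\,\mathrm{KL}(Q_I\|\Lambda_I)\le\theta\log(1/p_\sigma).$$
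The process $\phi(p_t/p_\sigma)$ is a nonnegative submartingale, and $\phi\ge\phi(1/2)>1/7$ on $[0,1/2]$. Doob's maximal inequality finishes the proof. ∎

Suppose a statistic tries to rule out $T$ bins of equal probability, one after another. By Lemma 3, a typical bin uses a fraction of order at least $1/\log T$ of the remaining data. The data run out unless $T/\log T\lesssim\log n$, that is, unless $T\lesssim\ell(n)$. The next section makes this count rigorous for arbitrary statistics.

## 4 Extrema of shuffled martingales

### 4.1 Predicting the maximum from unordered data

The AY martingale has three features. Its maximum is determined by its final value, it crosses levels without overshoot, and its fall from each level is bounded. A shuffled martingale can have all three only up to an error of order $1/\ell(n)$.

For any real function $Z$ of $X_1,\dots,X_n$, define
$$\varepsilon(y):=\Pr\big(\{S\ge y\}\triangle\{Z\ge y\}\big)+\mathbb E\big[N_{\tau_y}-y;\,S\ge y\big]+\mathbb E\big[(y-R-f)^+;\,S\ge y\big].$$

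**Theorem 4.** For all $\kappa\in(0,1]$ and $\lambda,R>0$ there is $c>0$ with the following property. Suppose a shuffled martingale satisfies $\Pr(S_{n-m}\ge x+\lambda)\ge\kappa$ for some real $x$ and some integer $m\in[0,n]$. Then for every $Z$ and every $\nu\ge\max\{16,\,n/(m+1)\}$,
$$\int_x^{x+\lambda}\varepsilon(y)\,dy\ \ge\ \frac{c}{\ell(\nu)}.$$

### 4.2 The cost of the correction

Our main result is that this obstruction gives the exact order, including the iterated logarithm.

**Theorem 5.** Let $\mu$ be atomless with finite mean.

(a) There is $c_\mu>0$ such that every shuffled martingale with terminal law $\mu$ satisfies
$$\mathbb E|H-P|\ \ge\ \frac{c_\mu}{\log n\,\log\log n}.$$

(b) There is a symmetric statistic of $n$ i.i.d. samples, with law $\mu$, for which
$$\mathbb E|H-P|\ \le\ \frac{C}{\log n\,\log\log n}.$$
The constant $C$ is absolute.

So the two $p$-values can be brought within mean distance $\epsilon$ with $\exp\big(\Theta\big(\frac{1}{\epsilon\log(1/\epsilon)}\big)\big)$ samples and no fewer. By (1), $\lceil1/\epsilon\rceil$ samples suffice in a fixed order.

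### 4.3 Improving the null distribution

A test only needs the law of $H$ to be nearly uniform. This is a weaker requirement, and its rate is roughly the square of the previous one.

Call $\mu$ **regular** if it has finite variance and a bounded density that is continuous and positive on an open interval of full mass. The uniform, exponential and normal laws are regular.

**Theorem 6.** Let $\mu$ be regular and $0<a<b<1$. There are $c,C>0$, depending only on $\mu,a,b$, such that the following hold.

(a) Every shuffled martingale with terminal law $\mu$ satisfies
$$\int_a^b\Delta(\alpha)\,d\alpha\ \ge\ \frac{c}{(\log n\,\log\log n)^2}.$$

(b) Some function of the sum of $n$ i.i.d. standard normal samples has law $\mu$ and satisfies
$$\sup_{a\le\alpha\le b}\Delta(\alpha)\ \le\ C\Big(\frac{\log\log n}{\log n}\Big)^2.$$

By (b), no bound independent of $n$ can improve on $\mu^{\mathrm{HL}}$ for regular $\mu$, even among functions of the $z$-statistic.

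### 4.4 Consequences for the bias of peeking

Dubins and Schwarz (1988) proved that $\mathbb ES-\mathbb Ef\le\sqrt{\operatorname{Var}f}$ for every square-integrable martingale with terminal value $f$, and that the constant $1$ is best possible. Shuffling improves the constant by an amount governed by the **mean dimension** (Owen, 2003),
$$D(f):=\frac{1}{\operatorname{Var}f}\sum_{i=1}^n\mathbb E\operatorname{Var}\big(f\mid (X_j)_{j\ne i}\big)\in[1,n].$$

**Theorem 7.** There are absolute constants $c,C>0$ such that the following hold.

(a) If $0<\operatorname{Var}f<\infty$ and $\nu\ge\max\{16,D(f)\}$, the shuffled martingale of $f$ satisfies
$$\mathbb ES-\mathbb Ef\le\Big(1-\frac{c}{(\log\nu\,\log\log\nu)^2}\Big)\sqrt{\operatorname{Var}f}.$$
In particular this holds with $\nu=n$.

(b) Some function $f$ of the sum of $n$ i.i.d. standard normal samples has variance $1$ and
$$\mathbb ES-\mathbb Ef\ge 1-C\Big(\frac{\log\log n}{\log n}\Big)^2.$$

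A $U$-statistic of order $k$ has $D(f)\le k$ by the Hoeffding decomposition. For such statistics the improvement in (a) does not vanish as $n$ grows.

## 5 Discussion

### 5.1 Sequential testing and maximal inequalities

The closest earlier results are the sharpness theorems of Dubins and Gilat (1978), Azéma and Yor (1979), and Dubins and Schwarz (1988). Their extremal martingales run in continuous time. Hill and Kertz (1983) and Cox (1984) found sharp maximal inequalities for martingales of a given finite length. All these works optimize over arbitrary filtrations, where example (1) is available. Pozdnyakov and Steele (2012) prove maximal inequalities for partial sums in random order. We know of no earlier rate for the Blackwell–Dubins or Dubins–Schwarz bound over general statistics in random order.

Monitoring the conditional probability of a final rejection goes back to Lan, Simon and Halperin (1982). Koning and van Meer (2025) use it to make any test of a given level anytime valid at no cost. Our results are consistent with theirs. We study one conditional mean serving all levels through $\mu^{\mathrm{HL}}$, and we make no claim about other anytime-valid $p$-values. The factor $2$ in the example of Section 2 is the one known for conditional means of $p$-values (Meng, 1994).

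### 5.2 Technical tools

Identity (2) below retains the remainder in the standard proof of the Blackwell–Dubins bound; compare Brown, Hobson and Rogers (2001). Identity (4) is a discrete form of the relation behind the Dubins–Schwarz inequality; compare Acciaio et al. (2013). Exact remainders in Ville's inequality are studied by de la Peña et al. (2026) and Balsubramani (2026), and the latter also treats Doob's inequality. Our contribution is to bound how small such remainders can be under random order.

Lemma 3 rests on the inequality of Han (1978), used much as in the entropic proof of Chang's inequality by Impagliazzo, Moore and Russell (2014). The bits in the proof of Theorem 5(b) are versions of the tribes function of Ben-Or and Linial (1985). Appendix B imitates a filtration by widely separated scales, a device familiar from transference arguments such as that of Bourgain (1983).

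### 5.3 Future work

Theorem 5 is sharp up to constants. In Theorems 6 and 7 the two bounds on the loss differ by a factor $(\log\log n)^4$, and we have not determined the correct power. The example for Theorem 5 sets its records by jumps, and the resulting overshoot prevents us from using it there. We have not optimized any constants, so the results describe rates and are not numerical corrections for practical sample sizes.

## A Proofs of results

### A.1 Preliminaries

**Han's inequality.** Let $\Lambda$ be a product law on $m$ coordinates, let $Q\ll\Lambda$, and let $I$ be a uniform $k$-subset of the coordinates. Then
$$\mathbb E_I\,\mathrm{KL}(Q_I\|\Lambda_I)\le\frac km\,\mathrm{KL}(Q\|\Lambda).$$
Indeed, expand both divergences by the chain rule in increasing order of coordinates. By convexity, the term of $i\in I$ on the left is at most the term of $i$ on the right. Each $i$ lies in $I$ with probability $k/m$.

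**The unused level.** Let $\mu$ be atomless with finite mean. For $\alpha\in(0,1)$ put
$$w(\alpha):=\mathrm{SQ}(\alpha)-q(\alpha),\qquad \mathcal M_\alpha:=\{H\le\alpha\}\triangle\{P\le\alpha\},\qquad e(\alpha):=\Pr(\mathcal M_\alpha).$$
Then $\Delta\le e$ and $\int_0^1e=\mathbb E|H-P|$.

The function $\alpha w(\alpha)=\int_0^\alpha(q(u)-q(\alpha))\,du$ is positive and nondecreasing, and $\mathrm{SQ}'=-w/\alpha$ a.e. Hence on compact subintervals of $(0,1)$, $w$ is bounded away from $0$ and $\infty$, and $\mathrm{SQ}$ is bi-Lipschitz.

With $y=\mathrm{SQ}(\alpha)$, we have
$$w(\alpha)\Delta(\alpha)=\mathbb E\big[|f-q(\alpha)|;\,\mathcal M_\alpha\big]+\mathbb E\big[N_{\tau_y}-y;\,S\ge y\big].\tag{2}$$
To see this, note that $\mathbb E[f-q(\alpha);P\le\alpha]=\alpha w(\alpha)$, while optional stopping gives
$$\mathbb E[f-q(\alpha);H\le\alpha]=w(\alpha)\Pr(H\le\alpha)+\mathbb E[N_{\tau_y}-y;S\ge y].$$
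The difference of the two left sides is $\mathbb E[|f-q(\alpha)|;\mathcal M_\alpha]$. In particular, (2) shows that $\Delta\ge0$.

### A.2 The lower bounds

**Proof of Theorem 4.** By rescaling and then shortening the interval, we may assume $R=1$ and $\lambda\le1$. Write $\mathcal E:=\int_x^{x+\lambda}\varepsilon$.

Let $T$ be a positive integer, to be chosen, and put $\delta:=\lambda/(T+1)$. By averaging, there is $u\in[0,\delta)$ for which the levels $y_i:=x+u+i\delta$ satisfy
$$\sum_{i=0}^T\varepsilon(y_i)\le\mathcal E/\delta .$$
Abbreviate $\varepsilon_i:=\varepsilon(y_i)$, $\tau_i:=\tau_{y_i}$ and $G_i:=\{S\ge y_i\}$. Put $p^i_t:=\Pr(Z<y_i\mid\mathcal F_t)$.

*Each step rules out an event.* For $1\le i\le T$, we have pathwise
$$N_{\tau_i\wedge n}\ge y_i-(1+\delta)\mathbf 1_{G_i^c}-(y_{i-1}-1-f)^+.$$
On $G_{i-1}$, take conditional expectations at $\tau_{i-1}$. Since $1+\delta\le2$,
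$$2\Pr(G_i^c\mid\mathcal F_{\tau_{i-1}})\ge\delta-(N_{\tau_{i-1}}-y_{i-1})-\mathbb E[(y_{i-1}-1-f)^+\mid\mathcal F_{\tau_{i-1}}].$$
Also
$$p^i_{\tau_{i-1}}\ge\Pr(G_i^c\mid\mathcal F_{\tau_{i-1}})-\Pr(S<y_i\le Z\mid\mathcal F_{\tau_{i-1}}).$$
Thus $p^i_{\tau_{i-1}}\ge\delta/2-\zeta_i$ on $G_{i-1}$, where $\zeta_i\ge0$ and $\mathbb E[\zeta_i;G_{i-1}]\le\varepsilon_{i-1}+\varepsilon_i$. At the end of the step,
$$\mathbb E[p^i_{\tau_i};G_i]=\Pr(Z<y_i\le S)\le\varepsilon_i.$$

*Counting steps.* On $G:=\{S_{n-m}\ge x+\lambda\}$, every $\tau_i$ is at most $n-m$. On this event, classify the steps $i=1,\dots,T$ as follows.

- Step $i$ is *bad* if $p^i_{\tau_{i-1}}<\delta/4$ or $p^i_{\tau_i}>\delta/8$. By Markov's inequality this has probability at most $(4\varepsilon_{i-1}+12\varepsilon_i)/\delta$. The expected number of bad steps is therefore at most $16\mathcal E/\delta^2$.
- Step $i$ is *fast* if it is not bad and $\tau_i-\tau_{i-1}\le\theta(n-\tau_{i-1})$. By Lemma 3 with $\sigma=\tau_{i-1}\wedge n$, this has probability at most $7\theta\log(4/\delta)$.
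- Every other step is *slow*. A slow step multiplies the number of unread samples by less than $1-\theta$, and it begins with at least $m+1$ of them. So there are at most $1+\theta^{-1}\log\nu$ slow steps.

Taking expectations of the total count gives
$$\kappa T\le\frac{16\mathcal E}{\delta^2}+7T\theta\log\frac4\delta+1+\frac{\log\nu}{\theta}.$$
Choose $\theta:=\kappa/(28\log(4/\delta))$, so that the second term equals $\kappa T/4$. Choose $T:=\lceil C\ell(\nu)\rceil$ with $C\ge1$. Then $\log(4/\delta)\le\log(12C/\lambda)+2\log\log\nu$. Hence the last two terms sum to at most $\kappa T/4$ once $C=C(\kappa,\lambda)$ is large enough. It follows that
$$\mathcal E\ge\kappa T\delta^2/32\ge c/\ell(\nu).\qquad∎$$

**Proof of Theorem 5(a).** We prove the local statement that, for $0<a<b<1$,
$$\int_a^be(\alpha)\,d\alpha\ge \frac{c(\mu,a,b)}{\ell(n)}.\tag{3}$$
Let $a':=(a+b)/2$. If $\Pr(H\le a')<a/2$, then $e\ge\Delta\ge a/2$ on $[a,a']$, and (3) follows.

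Otherwise apply Theorem 4 with
$$m=0,\quad \nu=n,\quad\kappa=a/2,\quad [x,x+\lambda]=[\mathrm{SQ}(b),\mathrm{SQ}(a')],\quad R=\sup_{[a,b]}w,\quad Z=\mathrm{SQ}(P).$$
At $y=\mathrm{SQ}(\alpha)$, the first term of $\varepsilon(y)$ is $e(\alpha)$. Since $(y-R-f)^+\le(q(\alpha)-f)^+$, identity (2) bounds the sum of the other two terms by $R\Delta(\alpha)$. So $\varepsilon(y)\le(1+R)e(\alpha)$. As $\mathrm{SQ}$ is Lipschitz on $[a,b]$, a change of variables gives (3). ∎

**Proof of Theorem 6(a).** If the density of $\mu$ is at most $M$, then $|q(u)-q(v)|\ge|u-v|/M$. Let $I$ be the random interval between $P$ and $H$, intersected with $[a,b]$. Up to endpoints, $I$ is the set of $\alpha\in[a,b]$ for which $\mathcal M_\alpha$ occurs. It lies on one side of $P$. With $R$ as above, (2) gives
$$RM\int_a^b\Delta\ \ge\ \mathbb E\int_I|P-\alpha|\,d\alpha\ \ge\ \tfrac12\mathbb E|I|^2\ \ge\ \tfrac12\Big(\int_a^be\Big)^2.$$
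Now apply (3). ∎

**Proof of Theorem 7(a).** Normalize $\mathbb Ef=0$ and $\operatorname{Var}f=1$, and put $\beta:=\mathbb ES$. Pathwise,
$$(S_t-N_t)^2+(S_t-S_{t-1})^2=(S_{t-1}-N_t)^2.$$
The right side has mean $\mathbb E(S_{t-1}-N_{t-1})^2+\mathbb E(N_t-N_{t-1})^2$. Summing over $t$ gives
$$\epsilon^2:=1-\beta^2=\operatorname{Var}(S-f)+\mathbb E\sum_t(S_t-S_{t-1})^2.\tag{4}$$

We may assume $\beta\ge1/2$. By (4), $\|S-f\|_2\le1$, so $\|S\|_2\le2$. Cauchy–Schwarz gives $\beta\le1/4+2\Pr(S\ge1/4)^{1/2}$, and hence $\Pr(S\ge1/4)\ge1/64$.

The Efron–Stein inequality, applied to the $m$ unread samples, gives $\mathbb E(f-N_{n-m})^2\le mD(f)/n$. Take $m:=\lfloor 2^{-13}n/\nu\rfloor$. By Kolmogorov's inequality,
$$\Pr\Big(\max_{t\ge n-m}|N_t-N_{n-m}|>1/8\Big)\le1/128.$$
Therefore $\Pr(S_{n-m}\ge1/8)\ge1/128$, and $n/(m+1)\le2^{13}\nu$.

Apply Theorem 4 with $x=0$, $\lambda=1/8$, $R=1$ and $Z=f+\beta$. We bound the three terms of $\varepsilon$ using (4).

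- The first integrates to at most $\mathbb E|S-Z|\le\epsilon$.
- The second integrates to at most $\frac12\mathbb E\sum_t(S_t-S_{t-1})^2\le\epsilon$.
- The third is at most $\mathbb E(S-Z)^+\le\epsilon$ at every $y$, because $\beta\le1$.

Thus $3\epsilon\ge c/\ell(2^{13}\nu)$. Since $1-\beta\ge\epsilon^2/2$, the result follows. ∎

### A.3 Attaining the speed limit

**Proof of Theorem 5(b).** We build a staged statistic with about $\ell(n)$ stages. It suffices to treat large $n$.

*Step 1: the schedule.* Let $A$ be a large absolute constant, fixed in Step 4. For a large integer $K$ put
$$T:=K^2,\qquad L:=T-K,\qquad\theta:=A/\log K,\qquad \xi_j:=1-j/T .$$
Then $h_j=1/(T-j+1)\le1/K$ for $1\le j\le L$.

Set $m_L:=1$ and $m_{j-1}:=\lceil e^\theta m_j\rceil$, so that $m_1\le Te^{\theta T}$. Take the largest $K$ with $Te^{\theta T}\le n$. Then $T\ge c\,\ell(n)$ for some $c=c(A)>0$. We will inspect $N$ at the times $t_k:=n-m_k$.

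*Step 2: the bits.* Block $i$ consists of $r_i$ tribes. Each sample kills each tribe independently, in such a way that a tribe of block $i$ survives all $n$ samples with probability $s_i$. Put $b_i=1$ if some tribe of block $i$ survives. Each sample also carries an independent uniform coordinate, and $V$ is the sum of these coordinates modulo $1$. The samples are i.i.d., and $b_1,\dots,b_L,V$ are independent symmetric functions of them.

To choose the parameters, fix $i$ and drop it from $h,r,s$. Let $s^*:=h^{n/m_i}\le h$. Let $r$ be the least integer with $(1-s^*)^r\le1-h$, and let $s$ solve $(1-s)^r=1-h$. Then $\mathbb Eb_i=h$.

We have $s^*/2\le s\le s^*$. This is clear if $r=1$. If $r\ge2$, the lower bound follows from $(1-s)^r<(1-s^*)^{r-1}\le(1-s^*)^{r/2}$.

A tribe alive at time $t_k$ survives with conditional probability $v:=s^{m_k/n}$, and
$$(h/2)^{m_k/m_i}\le v\le h^{m_k/m_i}.$$
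Let $p_{ik}:=\Pr(b_i=1\mid\mathcal F_{t_k})$. It has mean $h$, it is either $0$ or at least $v$, and it is positive when $b_i=1$. Hence
$$\Pr(p_{ik}>0\mid b_i=0)\le2h(1/v-1).\tag{5}$$
Also $1-p_{ik}$ is a product of $r$ independent $[0,1]$-valued factors, each of variance at most $sv$. Since $rs\le-\log(1-h)\le2h$,
$$\operatorname{Var}p_{ik}\le rsv\le2hv.\tag{6}$$

*Step 3: good inspection times.* With $d:=|i-k|$, say that block $i$ **spoils** the index $k\in\{1,\dots,L\}$ if
$$i<k\ \text{ and }\ p_{ik}>0,\qquad\text{or}\qquad i\ge k\ \text{ and }\ p_{ik}>h_i(1+A2^{-d}).$$
We claim that if no block spoils $k$, then
$$H\le\alpha_k:=1-\frac{k-1}{T}+\frac{16A}{T}.\tag{7}$$

Since $t_k<n$, the variable $V$ is conditionally uniform and independent of the bits. So the conditional distribution function $F$ of $P$ at time $t_k$ is linear on each bin. As $k$ is not spoiled, $F(\xi_{k-1})=1$.

For $j\ge k$, use $h_i\le(1+i-k)h_k$ to get
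$$F(\xi_j)=\prod_{i=k}^j(1-p_{ik})\ge\frac{\xi_j}{\xi_{k-1}}\Big(1-2A\sum_{i=k}^jh_i2^{k-i}\Big)\ge\frac{\xi_j}{\xi_{k-1}}(1-8Ah_k)\ge\frac{\xi_j}{\alpha_k}.$$
The last inequality uses $8Ah_k\le1/2$, valid for large $K$, and $\xi_{k-1}h_k=1/T$.

Thus $F(u)\ge\min\{1,u/\alpha_k\}$ for all $u\in[0,1]$. If $\alpha_k\le1$, monotonicity of $q$ gives $N_{t_k}\ge\mathrm{SQ}(\alpha_k)$, which is (7). If $\alpha_k>1$, then (7) is trivial. In particular it also holds for all integers $k\le0$.

*Step 4: spoiling is rare.* Condition on $J$, and put $k_0:=J\wedge L$. The blocks remain independent. Block $i$ is conditioned on $b_i=0$ if $i<J$, conditioned on $b_i=1$ if $i=J$, and unconditioned if $i>J$. We bound the probability that block $i$ spoils a given $k\le k_0$.

If $i<k$, then (5) gives the bound $2h((2/h)^z-1)$ with $z:=e^{-\theta d}$. There are two cases.

- If $\theta d\le1$, then $1-z\ge\theta d/2$. The bound is at most $4(h/2)^{1-z}\le4e^{-Ad/2}$.
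- If $\theta d>1$, then $z\le1/2$. By convexity in $z$, the bound is at most $4z\sqrt{2h}\le6K^{-1/2}e^{-\theta d}$.

If $i\ge k$, then $v\le h^{1+\theta d}\le he^{-Ad}$. By (6), $Y:=p_{ik}/h$ has unconditional mean $1$ and variance at most $2e^{-Ad}$. With $u:=A2^{-d}$,
$$\Pr(Y>1+u)\le\frac{\operatorname{Var}Y}{u^2},\qquad \Pr(Y>1+u\mid b_i=1)=\mathbb E[Y;Y>1+u]\le\Big(\frac1{u^2}+\frac1u\Big)\operatorname{Var}Y.$$
Conditioning on $b_i=0$ at most doubles the first bound.

In every case, the spoiling probability given $J$ is at most
$$\beta_d:=\frac{4^{d+1}e^{-Ad}}{A}+4e^{-Ad/2}\mathbf 1_{\{d\ge1\}}+6K^{-1/2}e^{-\theta d}.$$
Put $\gamma:=\sum_{d\ge0}2(2d+1)^2\beta_d$. Fix $A$ so large that the first two terms contribute at most $1/4$ to $\gamma$. The third contributes $O(K^{-1/2}\log^3K)$. So $\gamma\le1/2$ for large $K$.

*Step 5: a good time lies close to $J$.* Search downward from $k_0$. If $k_{j-1}\ge1$ is spoiled, let $i_j$ be the first block that spoils it. Let $d_j$ be the largest distance from $i_j$ to an index in $\{1,\dots,k_0\}$ that it spoils, and set $k_j:=i_j-d_j-1$.

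Then $1\le k_{j-1}-k_j\le2d_j+1$. Block $i_j$ spoils no index at or below $k_j$, so the blocks used are distinct. The search ends at some $k_*$ that is unspoiled or nonpositive, so (7) holds for $k_*$.

By independence of the blocks, a specified search record $(i_j,d_j)_{j\le g}$ has conditional probability at most $\prod_j2\beta_{d_j}$. Given $d_1,\dots,d_g$, there are at most $\prod_j(2d_j+1)$ choices of the blocks. The distance travelled is at most $g\prod_j(2d_j+1)$. Therefore
$$\mathbb E[k_0-k_*\mid J]\le\sum_{g\ge1}g\gamma^g\le2.$$

Finally, $P\ge\xi_{k_0}-K^{-1}\mathbf 1_{\{J=L+1\}}$ and $\Pr(J=L+1)=1/K$. By (7),
$$\mathbb E(H-P)^+\le\frac{3+16A}{T}+\frac1{K^2}=\frac{4+16A}{T}.$$
As in (1), $\mathbb E|H-P|\le2\mathbb E(H-P)^+$. Since $T\ge c\,\ell(n)$, the proof is complete. ∎

## B Extremal example: a function of the $z$-statistic

Let the $X_i$ be i.i.d. standard normal, and put $W_t:=X_1+\dots+X_t$. The variable $U:=\Phi(W_n/\sqrt n)$ is uniform. We read the bits of a staged statistic from widely separated digits of $U$.

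Let $\mu$ be atomless with variance $1$. This normalization is harmless, since increasing affine maps change neither $P$ nor $H$. Again it suffices to treat large $n$.

### B.1 Revealing digits one at a time

Let $T$ be the largest integer with $(2r)^{2T}\le n$, where $r:=T^{168}$. Then $T\ge c\log n/\log\log n$. Use the grid $\xi_k:=(1-k/T)^3$ with $L:=T-1$.

For $1\le k\le L$, choose a multiple $r_k\in[r,2r]$ of $(T-k+1)^3$. Put $\epsilon_0:=1$ and $\epsilon_k:=\epsilon_{k-1}/r_k$. Partition $[0,1]$ into *level-$k$ cells* of length $\epsilon_k$.

Let $b_k=1$ if $U$ lies in the leftmost fraction $h_k$ of its level-$(k-1)$ cell. This event is a union of level-$k$ cells, because $h_kr_k$ is an integer. Let $V$ be the relative position of $U$ in its level-$L$ cell. These variables are independent and define a staged statistic $f$ with law $\mu$.

Let $\bar q_k$ be the average of $q$ over bin $k$. The conditional mean of $f$ given the level-$k$ cell is
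$$f_k=\bar q_J\mathbf 1_{\{J\le k\}}+\mathrm{SQ}(\xi_k)\mathbf 1_{\{J>k\}}.$$
Put $t_0:=0$ and $t_k:=n-\lceil n\epsilon_{k-1}\epsilon_k\rceil$. These times increase, and $n-t_L\ge r$.

**Lemma 8.** For large $T$, with $\eta:=T^{-6}$,
$$\mathbb E|N_{t_k}-f_k|\le\eta\quad(0\le k\le L),\qquad \mathbb E\max_{1\le t\le t_L}|N_t-N_{t-1}|\le\eta .$$

*Proof.* Assume $\mathbb Ef=0$ and write $f=\varphi(U)$, so that $\|\varphi\|_2=1$. With $M:=r^{1/8}$, split $\varphi=\varphi_1+\varphi_2$, where $\varphi_1:=\varphi\mathbf 1_{\{|\varphi|\le M\}}$. Then $\|\varphi_2\|_1\le M^{-1}$ and $\|\varphi_2\|_{3/2}\le M^{-1/3}$.

The case $k=0$ is trivial. For $k\ge1$ put $t:=t_k$ and $s:=\sqrt{1-t/n}$. Then $\epsilon_k/s\le r^{-1/2}$ and $s/\epsilon_{k-1}\le(2/r)^{1/2}$.

*The finer digits are still unknown.* The conditional density $\rho$ of $U$ given $\mathcal F_t$ is the ratio of the $\mathcal N(W_t,n-t)$ and $\mathcal N(0,n)$ densities, evaluated at $\sqrt n\,\Phi^{-1}(u)$. It is unimodal, with maximum $\rho^*=s^{-1}\exp(W_t^2/2t)$. So its total variation is at most $2\rho^*$.

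Let $\Pi$ denote averaging over level-$k$ cells. Then
$$\|\rho-\Pi\rho\|_1\le\min\{2,2\epsilon_k\rho^*\}\le2\sqrt{\epsilon_k\rho^*}.$$
We have $\mathbb E\sqrt{\rho^*}=\sqrt{2/s}$ and $\int(\varphi_1-\Pi\varphi_1)\rho=\int\varphi_1(\rho-\Pi\rho)$. Hence
$$\mathbb E\big|\mathbb E[f-f_k\mid\mathcal F_t]\big|\le2M\sqrt{2\epsilon_k/s}+2/M\le5r^{-1/8}.$$

*The first $k$ bits are nearly known.* As a function of $U$, $f_k$ is piecewise constant with at most $\sum_{i\le k}2/\epsilon_{i-1}\le4/\epsilon_{k-1}$ breakpoints.

Resample the unread data to obtain a second copy of $W_n/\sqrt n$. The half-sum and half-difference of the two copies are independent normals, with variances $1-s^2/2\ge1/2$ and $s^2/2$. So any fixed point separates the copies with probability at most $s$. Jensen's inequality, Cauchy–Schwarz and $\|f_k\|_2\le1$ now give
$$\mathbb E\big|\mathbb E[f_k\mid\mathcal F_t]-f_k\big|\le2\sqrt{4s/\epsilon_{k-1}}\le5r^{-1/4}.$$

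*The steps are small.* At any time $t<n$, the conditional mean of $\varphi_1(U)$ is a Gaussian convolution of a function bounded by $M$. It is therefore an $M/\sqrt{n-t}$-Lipschitz function of $W_t$, and its increment at time $t$ is at most $M(|X_t|+1)/\sqrt{n-t}$ in absolute value.

Summing fourth moments over $n-t\ge r$ bounds the expected largest increment up to $t_L$ by $O(Mr^{-1/4})$. For $\varphi_2$, Doob's $L^{3/2}$ inequality bounds the expected largest increment by $6M^{-1/3}$.

All these errors are $O(r^{-1/24})=O(T^{-7})$. ∎

### B.2 Crossing a level

Let $o_k$ be the oscillation of $q$ on bin $k$.

**Lemma 9.** For large $T$, $1\le k\le L$, $\alpha\in(\xi_k,\xi_{k-1}]$ and $y:=\mathrm{SQ}(\alpha)$,
$$\Delta(\alpha)\le\frac{(\xi_{k-1}-\xi_k)\,o_k+4\eta}{y-\bar q_k}+\frac{\eta}{\mathrm{SQ}(\xi_k)-y}.$$

*Proof.* Write $\bar q:=\bar q_k$, and note that $y>\bar q$. Let $\tau$ be the first time in $[t_{k-1},t_k]$ at which $N\ge y$, or $t_k$ if there is none. Since $(N-\bar q)^+$ is a submartingale, Lemma 8 gives
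$$\mathbb E(N_\tau-\bar q)^+\ge\mathbb E(f_{k-1}-\bar q)^+-\eta=\int_0^{\xi_{k-1}}(q-\bar q)-\eta\ge\alpha(y-\bar q)-(\xi_{k-1}-\xi_k)o_k-\eta.$$

We now bound $(N_\tau-\bar q)^+$ from above in three cases.

- If $N_\tau\ge y$, it is at most $(y-\bar q)+|N_{t_{k-1}}-f_{k-1}|+\max_{t\le t_L}|N_t-N_{t-1}|$, because $f_{k-1}\le y$.
- If $N_\tau<y$ and $J\le k$, it is at most $|N_{t_k}-f_k|$, because $f_k\le\bar q$.
- If $N_\tau<y$ and $J>k$, it is at most $y-\bar q$. This case forces $|N_{t_k}-f_k|>\mathrm{SQ}(\xi_k)-y$.

By Lemma 8 and Markov's inequality,
$$\mathbb E(N_\tau-\bar q)^+\le(y-\bar q)\Big(\Pr(S\ge y)+\frac{\eta}{\mathrm{SQ}(\xi_k)-y}\Big)+3\eta.$$
Comparing the two bounds proves the lemma. ∎

### B.3 The two applications

**Proof of Theorem 6(b).** For regular $\mu$, $q$ is locally Lipschitz on $(0,1)$. For large $T$, the bins meeting $[a/2,b]$ lie in a fixed compact subinterval of $(0,1)$ and have widths of order $1/T$. On these bins $o_k=O(1/T)$, and $y-\bar q_k\ge w(\xi_{k-1})-o_k$ is bounded away from $0$.

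If $\alpha\ge\xi_k+T^{-2}$, then $\mathrm{SQ}(\xi_k)-y\ge cT^{-2}$, and Lemma 9 gives $\Delta(\alpha)=O(T^{-2})$. This covers the upper endpoint of each such bin, and hence every grid point in $[a/2,b]$.

Any remaining $\alpha\in[a,b]$ lies in $(\xi_k,\xi_k+T^{-2})$ for one of these grid points. Then $\Delta(\alpha)\le\Delta(\xi_k)+T^{-2}$. Since $T\ge c\log n/\log\log n$, the result follows. ∎

**Proof of Theorem 7(b).** Take $\mu$ standard exponential. Then $\operatorname{Var}f=1$, $q(u)=-\log u$ and $\mathrm{SQ}(\alpha)=1-\log\alpha$. Therefore
$$\mathbb ES-\mathbb Ef=\int_1^\infty\Pr(S\ge y)\,dy=1-\int_0^1\frac{\Delta(\alpha)}{\alpha}\,d\alpha.$$

Consider bin $k\le L$, and put $j:=T-k$. Its width is at most $7j^2/T^3$, and $o_k=3\log(1+1/j)\le\min\{3/j,\log8\}$. On this bin,
$$y-\bar q_k\ge\mathrm{SQ}(\xi_{k-1})-\bar q_k=\frac{o_k}{e^{o_k}-1}\ge\frac14.$$
Under $y=\mathrm{SQ}(\alpha)$, the measure $d\alpha/\alpha$ becomes Lebesgue measure and the bin becomes an interval of length $o_k$. By Lemma 9 and $\Delta\le1$, the bin contributes at most
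$$4o_k\Big(\frac{7j^2o_k}{T^3}+4\eta\Big)+\int_0^{o_k}\min\Big\{1,\frac\eta z\Big\}\,dz\ \le\ \frac{252}{T^3}+48\eta+2\sqrt{3\eta}=O(T^{-3}).$$

The last bin $[0,T^{-3}]$ contributes at most $T^{-3}$, because $\Delta(\alpha)\le\alpha$. Summing over the $T$ bins gives $\mathbb ES-\mathbb Ef\ge1-O(T^{-2})$, and $T\ge c\log n/\log\log n$ completes the proof. ∎
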